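\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\encode{\psi_{\operatorname{in}}}
\newcommand\decode{\psi_{\operatorname{out}}}

\title{A short proof of the one-layer lower bound for induction heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Shifting the value vectors to be positive reduces the lower bound of Sanford, Hsu, and Telgarsky on the size of one-layer transformers for the induction heads task to a short pigeonhole argument, valid at every level of precision.
\end{abstract}

\section{Introduction}

Induction heads are circuits in transformer language models that look up an earlier occurrence of the current token and copy what came next~\citep{elhage2021,olsson2022}.
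They are modeled by the following task.
\begin{itemize}
  \item A string $\sigma = (\sigma_1,\dotsc,\sigma_n)$ over a finite alphabet $\Sigma$ is given.

  \item At each position $i$, the required answer is $\sigma_{j+1}$, where $j$ is the largest index with $j<i$ and $\sigma_j = \sigma_i$.
    When no such index exists, the answer is a special symbol $\bot$.
\end{itemize}

For $|\Sigma| \leq n$, two layers can perform this task with $h = O(1)$ heads, embedding dimension $m = O(1)$, and $p = O(\log n)$ bits of precision~\citep{bietti2023,sanford2024depth}.
\citet{sanford2024one} showed that a single layer needs $hmp = \Omega(n)$.
They turn the transformer into a protocol for the communication problem INDEX, in which one player rebuilds each head's output from a rounded average and a rounded logarithm sent by the other.
The technical part of their proof is an appendix that splits the reconstruction error into three terms and estimates each separately.

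This note proves the same theorem without the reconstruction or its error decomposition.
Attention is an average, so adding a constant to all of the values merely adds that constant to the output.
We may therefore make the values positive.
Each output coordinate is then a ratio of two sums of positive terms, and a small \emph{relative} change in part of such a sum is a small relative change in the whole.
It only remains to count the partial sums on a logarithmic scale.

The hard inputs, and the division of each sum into two parts, are those of \citet{sanford2024one}, and the pigeonhole step is the one behind the INDEX bound.
Earlier arguments that divide attention between players are due to \citet{sanford2023} and \citet{peng2024}.
The stability of positive sums under relative error is classical~\citep{higham2002}, and grouping them on a logarithmic scale is familiar from the approximation scheme for subset sum~\citep[Section~35.5]{cormen2009}.
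Our contribution is to see that the shift makes these facts sufficient.
Other lower bounds avoid error analysis by working in a different model.
\citet{bhattamishra2024} and \citet{chakrabarti2026} round the arithmetic inside a head, while \citet{kozachinskiy2024} and \citet{rajaraman2026} allow unlimited precision but restrict the decoder.
Here, as in the original theorem, the softmax is exact and the decoder is arbitrary.

\section{Transformer model}

We use the model of \citet{sanford2024one}.
A \emph{one-layer transformer} with $h$ heads and embedding dimension $m$ is specified by an encoder $\encode \colon \N \times \Sigma \to \R^m$, a decoder $\decode \colon \N \times \R^m \to \Sigma \cup \{\bot\}$, and query, key, and value maps $Q_t, K_t, V_t \colon \N \times \R^m \to \R^m$ for $t \in [h]$.
These are arbitrary functions whose first argument is a position.
Write $\tilde Q_t(j,a) := Q_t(j,\encode(j,a))$, and define $\tilde K_t$ and $\tilde V_t$ likewise.
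On input $\sigma$, the output of head $t$ at position $i$ is
\begin{equation*}
  Y_{t,i} :=
  \frac
  {\sum_{j=1}^n \exp\bigl(\langle \tilde Q_t(i,\sigma_i), \tilde K_t(j,\sigma_j) \rangle\bigr) \, \tilde V_t(j,\sigma_j)}
  {\sum_{j=1}^n \exp\bigl(\langle \tilde Q_t(i,\sigma_i), \tilde K_t(j,\sigma_j) \rangle\bigr)} ,
\end{equation*}
and the transformer's answer there is $\decode\bigl(i, \encode(i,\sigma_i) + \sum_{t=1}^h Y_{t,i}\bigr)$.

For an integer $p \geq 1$, having \emph{$p$ bits of precision} means that the answers are unaffected when the embeddings and the head outputs are rounded to $p$-bit numbers.
We take the scale from the appendix of \citet{sanford2024one}: these numbers are the multiples of $2^{-p}$ in $[-2^p,2^p]$, and rounding may go up or down.
Round the embeddings once and for all.
The proof uses just two consequences of the definition.
\begin{itemize}
  \item[(P1)] All entries of $\tilde Q_t$, $\tilde K_t$, and $\tilde V_t$ lie in $[-2^p,2^p]$.

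  \item[(P2)] Suppose two inputs end in the same token, and for every $t$ their vectors $Y_{t,n}$ differ by less than $2^{-p}$ in each coordinate.
    Then they receive the same answer at position $n$.
\end{itemize}
Property (P2) holds because two numbers less than $2^{-p}$ apart have a common rounding, obtained by rounding the smaller one up.
The original proof depends on the same properties: it bounds the values by $2^p$, it implicitly bounds the scores in order to transmit a logarithm, and it accepts any approximation to a head's output within $2^{-p}$.
(Appendix~\ref{sec:precision} treats a different rounding convention and is not needed for the theorem.)

\section{Size lower bound for the induction heads task}

\begin{theorem}[\citealp{sanford2024one}]
  \label{thm:main}
  Every one-layer transformer that solves the induction heads task on $\{0,1,?\}^n$ with $h$ heads, embedding dimension $m$, and $p$ bits of precision has $hmp = \Omega(n)$.
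\end{theorem}

\begin{proof}
  Let $n \geq 3$, and set $k := \lfloor (n-1)/2 \rfloor$, $M := 2^p$, and $N := 6M^2$.
  For $f \in \{0,1\}^k$ and $i \in [k]$, let $\sigma(f,i)$ be the input with $f_1,\dotsc,f_k$ at positions $2,4,\dotsc,2k$, the token $?$ at positions $2i-1$ and $n$, and $0$ elsewhere.
  Its correct answer at position $n$ is $f_i$.

  Fix a head and drop the subscript $t$.
  For each position $j$, token $a$, and coordinate $c \in [m]$, put
  \begin{equation*}
    w_0(j,a) := \exp\bigl(\langle \tilde Q(n,?), \tilde K(j,a) \rangle\bigr) ,
    \qquad
    w_c(j,a) := w_0(j,a) \bigl( 2 + \tilde V(j,a)_c / M \bigr) .
  \end{equation*}
  By (P1), $0 < w_0 \leq w_c \leq 3w_0$.
  For $0 \leq c \leq m$, split the sum of $w_c$ over the tokens of $\sigma(f,i)$ into the part $A_c(f)$ from positions $2,4,\dotsc,2k$ and the remainder $B_c(i)$.
  Coordinate $c$ of the head's output at position $n$ is then
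  \begin{equation}
    \label{eq:ratio}
    M (R - 2) ,
    \quad \text{where} \quad
    R = \frac{A_c(f) + B_c(i)}{A_0(f) + B_0(i)} .
  \end{equation}
  Define the \emph{signature} of $f$ to be the list, over all heads, of the integers
  \begin{equation*}
    s_c(f) := \lfloor N \ln A_c(f) \rfloor , \qquad 0 \leq c \leq m .
  \end{equation*}

  \emph{The signature determines $f$.}
  Suppose $f$ and $f'$ have the same signature, and take any $i \in [k]$.
  Each $A_c(f)$ is within a factor $e^{1/N}$ of $A_c(f')$, and this remains true after the positive number $B_c(i)$ is added to both.
  So the ratios $R$ for $f$ and $f'$ are within a factor $e^{2/N}$ of each other.
  As both are at most $3$, they differ by at most $3(1-e^{-2/N}) < 6/N = 1/M^2$.
  By~\eqref{eq:ratio} and (P2), the inputs $\sigma(f,i)$ and $\sigma(f',i)$ receive the same last answer, so $f_i = f'_i$.

  \emph{There are few signatures.}
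  By (P1), $A_0(f)$ lies between $k e^{-mM^2}$ and $k e^{mM^2}$, so $s_0(f)$ has at most $1 + 2mM^2N$ possible values.
  Since $A_0 \leq A_c \leq 3A_0$ and $\ln 3 < 2$, each difference $s_c(f) - s_0(f)$ lies in $\{0,\dotsc,2N\}$.
  Using $M \geq 2$, the number of possibilities for one head is thus at most
  \begin{equation*}
    (1 + 12mM^4)(1 + 12M^2)^m \leq (1 + 12M^4)^m (1 + 12M^2)^m \leq M^{14m} .
  \end{equation*}
  Hence $2^k \leq M^{14hm}$, which gives $hmp \geq k/14 \geq (n-2)/28$.
\end{proof}

\appendix

\section{Precision with a fixed rounding rule}
\label{sec:precision}

One could instead require correctness under only one prescribed rule, such as rounding to the nearest $p$-bit number.
Arbitrarily close outputs may then be rounded differently, so neither the original proof nor the one above applies.
For this variant, an exact count gives $hm(p + \log n) = \Omega(n)$ with no assumption on the embeddings.
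This matches Theorem~\ref{thm:main} when $p = \Omega(\log n)$ and is weaker for smaller $p$.
The idea of treating the partial sums as real parameters comes from the VC dimension argument of \citet{kozachinskiy2024}.

\begin{proposition}
  Consider a one-layer transformer with arbitrary real embeddings, in which each coordinate of each head's output passes through a fixed non-decreasing function with at most $L$ values.
  If it solves the induction heads task on $\{0,1,?\}^n$, where $n \geq 3$, then $2hm \log_2(nL) \geq \lfloor (n-1)/2 \rfloor$.
\end{proposition}

\begin{proof}
  Keep the notation of the previous proof, now with $M := 1$; the identity~\eqref{eq:ratio} holds for all real values.
  Fix a head and a coordinate $c$.
  Its rounded output on $\sigma(f,i)$ is determined by the signs (in $\{-,0,+\}$) of $R - \theta$ for fewer than $L$ fixed thresholds $\theta$.
  The denominator of $R$ is positive, so each sign records the position of the point $(x,y) = (A_0(f),A_c(f))$ relative to the line
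  \begin{equation*}
    y + B_c(i) = \theta \, (x + B_0(i)) .
  \end{equation*}
  Over all $i$ and $\theta$, there are $\ell < kL$ such lines, and they do not depend on $f$.
  They cut the plane into at most $\binom{\ell}{2}$ vertices, $\ell^2$ edges, and $1 + \ell + \binom{\ell}{2}$ regions, for a total of at most $2\ell^2 + 1 \leq (nL)^2$ pieces.
  Knowing which piece contains the point, for all $hm$ choices of head and coordinate, determines the last answer on $\sigma(f,i)$ for every $i$, and hence determines $f$.
  Therefore $2^k \leq (nL)^{2hm}$.
\end{proof}

\end{document}
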